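# Weighted-ℓ₁ minimization with multiple weighting sets is computationally optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much an efficient decoder can gain from multiple support estimates with different accuracies. Assuming the randomized Exponential Time Hypothesis, we prove a dichotomy for a general class of symmetric null space conditions. Below a threshold, weighted ℓ₁ minimization with one weight per estimate recovers every signal consistent with the estimates. Above it, no polynomial-time algorithm does. For matrices with normalized columns and a lower restricted isometry bound, we obtain the threshold and the optimal weights in closed form. The optimal weight is zero when an estimate is at least 50% accurate, and lies strictly between zero and one otherwise. Past this threshold, no efficient algorithm can be guaranteed even to improve the given estimates.

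## 1. INTRODUCTION

Audio, video and dynamic imaging produce signals that are nearly sparse in a suitable basis. In these applications one often has several guesses, of unequal reliability, about where the large coefficients lie.

Compressed sensing [1, 2] concerns the recovery of such a signal $x\in\mathbb R^N$ from
$$y=Ax+e,\qquad \|e\|_2\le\epsilon,$$
where $A$ is a known $n\times N$ matrix. Finding the sparsest vector consistent with $y$ is NP-hard [3]. Minimizing the ℓ₁ norm is tractable, but demands more of $A$. Prior knowledge of the support reduces this demand if one solves the weighted problem
$$\min_u\ \|u\|_{1,\mathrm w}:=\sum_i \mathrm w_i|u_i|\quad\text{subject to}\quad\|Au-y\|_2\le\epsilon, \tag{1}$$
with small weights on the likely entries [4, 5].

Mansour and Yılmaz [6] asked how a signal should be recovered when several support estimates with different accuracies are available. They proposed (1) with one weight per estimate, and Needell, Saab and Woolf [7] improved their guarantee. Three questions remain.

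1. Which weights are best? The guarantees in [5–7] are optimized by weights 0 and 1, while experiments favor intermediate values. Intermediate weights have been derived for Gaussian matrices [8, 9].
2. When (1) fails, can further weighted problems improve the estimates, as suggested in [6, 10]?
3. Could a different efficient algorithm make better use of the same information?

Several works give lower bounds in the absence of prior information. Davies and Gribonval [11] exhibit matrices on which reweighted ℓ₁ schemes fail. Conditional hardness results for sparse regression appear in [12–15], and Kudria and Luo [16] prove hardness of decoding binary codes within the unique decoding radius. We know of no earlier lower bound against all efficient algorithms that accounts for support estimates and their accuracies.

In this paper, we answer the three questions in the worst-case setting. The main step shows that any null vector that defeats all choices of weights at once can be hidden from every efficient algorithm, even inside the estimates. Turning the failure of a relaxation into a hardness result is in the spirit of Raghavendra's theorem on constraint satisfaction [17], although our construction is different.

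Section 2 fixes the setting and reviews the earlier guarantees. Section 3 states our results, and Section 4 evaluates them in examples. The proofs are in the appendix.

## 2. COMPRESSED SENSING WITH PARTIAL SUPPORT INFORMATION

Let $\widetilde T_1,\dots,\widetilde T_m\subset\{1,\dots,N\}$ be disjoint support estimates with $|\widetilde T_j|=\rho_jk$. Let $\widetilde T_0$ be the complement of their union. A set $T_0$ of size $k$ *conforms* to the accuracies $\alpha_j$ if
$$|T_0\cap\widetilde T_j|=\alpha_j\rho_jk\qquad(1\le j\le m).$$
The estimates then miss a fraction $\beta=1-\sum_j\alpha_j\rho_j$ of $T_0$. Throughout, $\rho_j>0$ and $\alpha_j\in(0,1]$ are fixed rationals with $\beta>0$, while $k$ and $N$ vary. We write $\sigma(x)$ for the minimum of $\|x_{T_0^c}\|_1$ over conforming sets $T_0$.

### 2.1 Conditions on the measurement matrix

**Definition 1.** Let $0<\delta<1$. A matrix $A$ has the *lower RIP$(K,\delta)$* if its columns have norm at most one and $\|Au\|_2^2\ge(1-\delta)\|u\|_2^2$ for every $u$ with at most $K$ nonzero entries.

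A matrix with the usual restricted isometry constants $\delta_1,\delta_K$ has this property after rescaling, with $1-\delta=(1-\delta_K)/(1+\delta_1)$. If $K\ge2k$, exhaustive search recovers $k$-sparse signals robustly for every $\delta<1$.

To describe null space conditions, identify $h\in\mathbb R^N$ with the step function on $(0,\infty)$ that equals $h_i$ on $((i-1)/k,\,i/k]$. Thus $\|h\|_{L^1}=\|h\|_1/k$ and $\|h\|_{L^2}=\|h\|_2/\sqrt k$. Consider step functions with bounded support and rational breakpoints. A norm on them is *symmetric* if it depends only on the distribution of the modulus. By convexity, such a norm does not increase when moduli are decreased or when a function is averaged over a union of steps.

**Definition 2.** Let $X,Y$ be symmetric norms with $\|\cdot\|_X\le L\|\cdot\|_{L^2}$ and $\|\cdot\|_{L^1}\le L\|\cdot\|_Y$ for some $L$. A matrix $A$ satisfies *NSP$(X,Y,\theta)$* if
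$$\|h\|_X\le\theta\|h\|_Y\qquad\text{for all }h\in\ker A.$$

The classical null space property [18] of order $sk$ is the case in which $Y=L^1$ and $\|h\|_X$ is the largest integral of $|h|$ over a set of measure $s$. The width property is the case $X=L^2$, $Y=L^1$.

Our lower bounds assume the *randomized Exponential Time Hypothesis* (rETH): for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. Algorithms receive rational $A$ and $y$, the number $k$, and the sets $\widetilde T_j$.

### 2.2 Weighted ℓ₁ minimization

Put weight $\omega_j$ on $\widetilde T_j$ and weight one on $\widetilde T_0$. The recovery condition of [6] is
$$\frac{1+\delta_{ak}}{1-\delta_{(a+1)k}}<\frac a{\gamma^2},\qquad
\gamma=\sum_j\omega_j-(m-1)+\sum_j(1-\omega_j)\sqrt{1+\rho_j-2\alpha_j\rho_j}.$$
The condition of [7] has the same form with a refined constant. Both constants are minimized by weights in $\{0,1\}$. In particular, minimizing $\gamma$ discards every estimate that is less than 50% accurate.

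## 3. OPTIMAL RECOVERY WITH MULTIPLE SUPPORT ESTIMATES

We first give a recovery condition for arbitrary weights. We then identify the obstruction common to all weights, and show that it obstructs every efficient algorithm.

### 3.1 Stability and robustness conditions

We use the $K$-support norm [19] in the variational form of [20]:
$$\|h\|_{(K)}^2=\inf\Big\{\sum_i h_i^2/\pi_i:\ 0\le\pi_i\le1,\ \sum_i\pi_i\le K\Big\},\qquad 0/0:=0 .$$

**Lemma 3.1.** *Let $K>1$ be an integer. If $A$ has the lower RIP$(K,\delta)$, then for all $h$*
$$\|h\|_2^2\le\|Ah\|_2^2+(\delta+K^{-1/3})\,\|h\|^2_{(K-K^{2/3})}.$$

This is a form of Maurey's sampling argument, close to the transfer lemmas of [21, 22]. For $\omega\in[0,1]$ define
$$Q(\omega)=\delta(1-\omega)^2,\qquad
P(\omega)=\begin{cases}\delta(1+\omega)^2,&\delta(1+\omega)\le1,\\[2pt] 1+\dfrac{\delta\omega^2}{1-\delta},&\text{otherwise.}\end{cases}$$

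**Theorem 3.2.** *Let $0<\delta<1$, and suppose that $\|h\|_2^2\le\|Ah\|_2^2+\delta\|h\|_{(K)}^2$ for all $h$. Let $\mathrm w\in[0,1]^N$, and let $T_0$ be any set with*
$$\Gamma:=\sum_{i\in T_0}P(\mathrm w_i)+\sum_{i\notin T_0}Q(\mathrm w_i)<K .$$
*Then for every $x\in\mathbb R^N$, every solution $x^\#$ of (1) obeys*
$$\|x^\#-x\|_2\le\frac{2}{\sqrt{1-\delta}}\left[\Big(1+\sqrt{\tfrac K{K-\Gamma}}\Big)\epsilon+\frac{2\sqrt{\delta K}}{K-\Gamma}\,\|x_{T_0^c}\|_{1,\mathrm w}\right].$$

Both statements are proved in Appendix A.

**Remark 1.** An estimate with accuracy $\alpha$ and weight $\omega$ contributes $\alpha P(\omega)+(1-\alpha)Q(\omega)$ per index to $\Gamma$. This is minimized at
$$\omega(\alpha)=\min\left\{(1-2\alpha)_+,\ \frac{(1-\alpha)(1-\delta)}{1-\delta+\alpha\delta}\right\}, \tag{2}$$
and the minimum is
$$f(\alpha)=\begin{cases}\delta,&\alpha\ge\frac12,\\ 4\delta\alpha(1-\alpha),&\alpha<\frac12\text{ and }2\delta(1-\alpha)\le1,\\ \alpha/(1-\delta+\alpha\delta),&\text{otherwise.}\end{cases}$$
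For $\delta\le1/2$ the rule is simply $\omega=(1-2\alpha)_+$. Since $\omega(\alpha)<1$, every estimate with positive accuracy is useful.

### 3.2 Ambiguous vectors: a motivating example

Suppose that $x\ge0$, and let $z$ equal the mean of $x$ on each $\widetilde T_j$. Then $x$ and $z$ have the same ℓ₁ norm on every $\widetilde T_j$. If $Az=Ax$, no choice of the weights $\omega_j$ prefers $x$ to $z$. This suggests the following definition.

**Definition 3.** A vector $h\ne0$ is *ambiguous* if some conforming set $T_0$ satisfies
$$\|h_{\widetilde T_j\setminus T_0}\|_1\le\|h_{\widetilde T_j\cap T_0}\|_1\qquad\text{for all }0\le j\le m.$$
Let $\theta^*$ be the infimum of $\|h\|_X/\|h\|_Y$ over all $k$, $N$ and ambiguous $h$.

An ambiguous null vector need not trouble other algorithms. For example, if it spans the null space, it can be found by linear algebra. The next theorem shows that the mere possibility of such a vector is nevertheless decisive.

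### 3.3 Optimality among all efficient decoders

**Theorem 3.3.** *Fix the sizes $\rho_j$, the accuracies $\alpha_j$, the norms $X,Y$ and the constant $\theta$.*

*(i) If $\theta<\theta^*$, there are a constant $C$ and a finite list of positive rational weights $(\omega_0,\dots,\omega_m)$, independent of $k$, $N$ and $A$, with the following property. Let $A$ satisfy NSP$(X,Y,\theta)$ and let $y=Ax$. Solve (1) with $\epsilon=0$ for each member of the list, and let $\hat x$ be the solution with the least $\sigma(\hat x)$. Then $\|\hat x-x\|_1\le C\sigma(x)$.*

*(ii) If $\theta>\theta^*$ and rETH holds, no randomized polynomial-time algorithm recovers $x$ from $y=Ax$ with probability at least $2/3$ for all $A$ satisfying NSP$(X,Y,\theta)$ and all $x$ with conforming support.*

Part (i) is proved in Appendix B, and part (ii) in Appendices C and D. For the lower RIP, a single explicit choice of weights suffices, and the failure beyond the threshold is much stronger.

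**Theorem 3.4.** *Fix $s>0$ and $0<\delta<1$, and set*
$$\Psi=\beta P(1)+\sum_{j=1}^m\rho_jf(\alpha_j).$$

*(i) Suppose $\Psi<s$. Use weight $\omega(\alpha_j)$ on $\widetilde T_j$ and weight one on $\widetilde T_0$. There is a constant $C$ such that, for all large $k$, all $A$ with the lower RIP$(sk,\delta)$, all $x$ and all conforming $T_0$,*
$$\|x^\#-x\|_2\le C\big(\epsilon+k^{-1/2}\|x_{T_0^c}\|_{1,\mathrm w}\big).$$

*(ii) Suppose $\Psi>s$, assume rETH, and fix $\eta>0$. Consider the instances in which $A$ has the lower RIP$(sk,\delta)$, $y=Ax$, and $T_0=\operatorname{supp}x$ conforms. No randomized polynomial-time algorithm outputs, with probability at least $\eta$ on every such instance, a set $T$ with $|T|\le k/\eta$ and*
$$|T\cap T_0|\ \ge\ \sum_{j=1}^m\alpha_j|T\cap\widetilde T_j|+\eta k. \tag{3}$$
*In particular, no such algorithm recovers $x$.*

The proof is in Appendix E.

**Remark 2.** The sum in (3) is the expected number of correct indices obtained by guessing at random within the estimates. So below the threshold one weighted problem recovers the signal, and above it no polynomial number of reweighting steps is guaranteed to beat guessing.

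**Remark 3.** Suppose that $(\alpha_j)$ is only known to lie in a rational polytope on which $\alpha_j,\beta\ge0$, with all these inequalities strict at some point. Overlapping estimates are of this kind once they are split into their disjoint intersections. The quantity $\Gamma/k$ is affine in $(\alpha_j)$ and convex in $(\omega_j)$. By the minimax theorem, one choice of weights gives $\Gamma/k\le\max\Psi$ on the whole polytope. Rational points with all $\alpha_j,\beta>0$ are dense in it, so part (ii) applies if $\max\Psi>s$. The threshold is therefore $\max\Psi=s$.

**Remark 4.** Part (ii) remains true for matrices with $n=O(k\log N)$ rows. Apply it with a slightly smaller $\delta$, and multiply $A$ and $y$ by a suitably scaled random sign matrix. By the covering argument of [23], this nearly preserves norms on the span of any $sk$ columns.

## 4. NUMERICAL EXAMPLES

The following values are computed from the formulas above. Take $s=2$, so that a $k$-sparse solution is unique for every $\delta<1$, and one estimate of size $k$. The table shows the supremum of the values of $\delta$ with $\Gamma<2k$.

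| Accuracy $\alpha$ | With $\omega=1$ | With $\omega=0$ | With $\omega(\alpha)$ | $\omega(\alpha)$ |
|---|---|---|---|---|
| 0.1 | 0.500 | 0.435 | 0.505 | 0.8 |
| 0.3 | 0.500 | 0.525 | 0.546 | 0.4 |
| 0.5 | 0.500 | 0.634 | 0.634 | 0 |
| 0.7 | 0.500 | 0.758 | 0.758 | 0 |

Under rETH, the fourth column is the limit for all efficient algorithms.

Now split the estimate with accuracy $0.3$ into one fifth with accuracy $0.7$ and four fifths with accuracy $0.2$. The weights become $0$ and $0.6$, and the threshold rises from $0.546$ to $0.562$. Between these values, three-set weighted ℓ₁ minimization has a guarantee that no efficient algorithm can obtain from the unsplit estimate.

## 5. CONCLUSION

We showed that, under rETH, weighted ℓ₁ minimization makes the best efficient use of multiple support estimates. This holds for every null space condition in Definition 2 and for the lower RIP, where the optimal weights are given by (2).

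The lower bounds concern the worst matrix satisfying a given condition. They do not exclude gains from reweighting for random matrices, or from an additional upper restricted isometry bound. We also leave open the case $\beta=0$, and whether rETH can be replaced by NP $\ne$ RP.

## APPENDIX A. PROOFS OF LEMMA 3.1 AND THEOREM 3.2

**Proof of Lemma 3.1.** Let $\sum_i\pi_i\le K-K^{2/3}$ with $V=\sum_ih_i^2/\pi_i$ finite. Independently for each $i$, let $u_i=h_i/\pi_i$ with probability $\pi_i$, and $u_i=0$ otherwise. The column bound gives
$$\mathbb E\|Au\|_2^2\le\|Ah\|_2^2+V-\|h\|_2^2 .$$
By Chebyshev's inequality, at least $K$ indices other than $i$ are selected with probability at most $K^{-1/3}$. Hence
$$\mathbb E\|Au\|_2^2\ge(1-\delta)\,\mathbb E\big[\|u\|_2^2\,\mathbf 1_{\{\|u\|_0\le K\}}\big]\ge(1-\delta-K^{-1/3})V .$$
Compare the two bounds and minimize over $\pi$. ∎

**A scalar inequality.** For $u\ge0$ let $\varphi(u)=\inf_{0<\pi\le1}(u^2/\pi+\pi)$. This equals $2u$ for $u\le1$ and $u^2+1$ for $u\ge1$. The function $\psi(u)=\delta\varphi(u)-u^2$ is concave and continuously differentiable. Differentiation gives
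$$\psi(u)+2\delta\omega u\le\delta P(\omega),\qquad \psi(u)-2\delta\omega u\le\delta Q(\omega), \tag{4}$$
with equality, respectively, at
$$c(\omega)=\max\{\delta(1+\omega),\ \delta\omega/(1-\delta)\},\qquad b(\omega)=\delta(1-\omega).$$
Moreover $P'=2c$ and $Q'=-2b$, so $\alpha P+(1-\alpha)Q$ is convex. Its minimizer is $0$ if $\alpha\ge1/2$, and otherwise solves
$$\alpha\,c(\omega)=(1-\alpha)\,b(\omega). \tag{5}$$
This yields the formulas in Remark 1.

**Proof of Theorem 3.2.** Let $h=x^\#-x$ and $\Delta=\|x_{T_0^c}\|_{1,\mathrm w}$. Feasibility and minimality give
$$\|Ah\|_2\le2\epsilon,\qquad\|h_{T_0^c}\|_{1,\mathrm w}-\|h_{T_0}\|_{1,\mathrm w}\le2\Delta .$$
If $\|h\|_0\le K$, then $(1-\delta)\|h\|_2^2\le4\epsilon^2$, and we are done.

Otherwise choose $\tau>0$ so that the numbers $\pi_i=\min(1,|h_i|/\tau)$ sum to $K$. Then
$$\sum_ih_i^2/\pi_i=\tau^2\sum_i\varphi(|h_i|/\tau)-K\tau^2 .$$
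The hypothesis and (4) give
$$4\epsilon^2\ge\delta K\tau^2-\tau^2\sum_i\psi(|h_i|/\tau)\ge\delta(K-\Gamma)\tau^2-4\delta\tau\Delta .$$
Therefore
$$\tau\le\frac{2\epsilon}{\sqrt{\delta(K-\Gamma)}}+\frac{4\Delta}{K-\Gamma}.$$
We also have $\sum_ih_i^2/\pi_i\le\|h\|_2^2+K\tau^2$, so the hypothesis gives $(1-\delta)\|h\|_2^2\le4\epsilon^2+\delta K\tau^2$. Substituting the bound on $\tau$ completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 3.3(i)

For a conforming set $T$, put $e_j(h,T)=\|h_{\widetilde T_j\setminus T}\|_1-\|h_{\widetilde T_j\cap T}\|_1$. Let $a$ be the least of $\beta$ and the numbers $\alpha_j\rho_j$. Fix a rational $\mu\in(0,1)$ with $\theta+3\mu L^2/a<\theta^*$. We claim that
$$\max_j e_j(h,T)\ge3\mu\|h\|_1\qquad\text{for all }h\in\ker A\text{ and conforming }T. \tag{6}$$
If this fails, increase the modulus of each entry in $T$ by $3\mu\|h\|_1/(ak)$. The result $h'$ is ambiguous. It satisfies $\|h'\|_Y\ge\|h\|_Y$ and $\|h'\|_X\le(\theta+3\mu L^2/a)\|h\|_Y$, which contradicts the definition of $\theta^*$.

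Let $T$ attain $\sigma(x)$, and define the convex functions
$$G_j(h)=\sum_{i\in\widetilde T_j\cap T}\operatorname{sign}(x_i)h_i+(1-\mu)\|h_{\widetilde T_j\setminus T}\|_1 .$$
We have $G_j\ge e_j-\mu\|h\|_1$ and $\sum_lG_l\ge-\|h\|_1$. By (6), $\max_j(G_j+\mu\sum_lG_l)\ge0$ on $\ker A$. By the separating hyperplane theorem, some convex combination of these $m+1$ convex functions is nonnegative on $\ker A$. That is, $\sum_j\omega_jG_j\ge0$ on $\ker A$ for some $\omega_j\in[\mu,2]$.

With these weights, every $h\in\ker A$ satisfies
$$\|x+h\|_{1,\mathrm w}-\|x\|_{1,\mathrm w}\ge\mu^2\|h_{T^c}\|_1-4\sigma(x)\ge3\mu^3\|h\|_1-4\sigma(x),$$
where the last step uses (6). Let the list consist of all weights that are multiples of $\mu^3$ in $(0,3]$. Rounding each $\omega_j$ up to this grid changes the left side by at most $\mu^3\|h\|_1$. So one of the computed solutions lies within $2\mu^{-3}\sigma(x)$ of $x$ in ℓ₁, and hence $\sigma(\hat x)\le(1+2\mu^{-3})\sigma(x)$.

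Finally, let $h=\hat x-x$, and let $T'$ be the conforming set that contains the largest entries of $h$ in each $\widetilde T_j$. Outside the union of two conforming sets, $h$ has ℓ₁ mass at most $\sigma(x)+\sigma(\hat x)$. Thus $e_j(h,T')\le\sigma(x)+\sigma(\hat x)$ for all $j$, and (6) gives $\|h\|_1\le2\mu^{-4}\sigma(x)$. ∎

## APPENDIX C. A SUBSPACE WITH A HIDDEN SPARSE VECTOR

We use two published results.

* If 3-SAT restricted to formulas with at most one solution has randomized $O(2^{\zeta\nu})$-time algorithms for every $\zeta>0$, then rETH fails [24].
* For every $\zeta>0$, a 3-CNF can be rewritten in time $2^{\zeta\nu}\mathrm{poly}(\nu)$ as a disjunction of at most $2^{\zeta\nu}$ 3-CNFs on the same variables, in each of which every variable occurs at most $B(\zeta)$ times [25].

Call a uniquely satisfiable 3-CNF with at most $B$ occurrences per variable a *$B$-formula*. To refute rETH, it suffices to solve $B$-formulas in time $O(2^{\zeta\nu})$, with probability bounded below, for all $B$ and $\zeta$. Indeed, runs can be clocked and repeated, and their outputs checked.

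**Lemma C.1.** *For all $B$ and $\eta,\zeta>0$, there are an integer $D$ and a randomized $O(2^{\zeta\nu})$-time algorithm that does the following with probability at least $1/2$. Given a $B$-formula with $\nu$ large, it outputs a set $\Lambda$ partitioned into $D$ groups and a rational subspace $W\subset\mathbb R^\Lambda$. For some set $S$ with one element in each group:*

*(a) $\mathbf 1_S\in W$, and each $w\in W$ has the same sum on all groups;*

*(b) $\min_c\|w-c\mathbf 1_S\|_2\le\eta\|w\|_1/\sqrt D$ for all $w\in W$;*

*(c) from any $u\ne0$ with $|\langle u,\mathbf 1_S\rangle|\ge\eta\sqrt D\|u\|_2$, the formula can be solved in polynomial time.*

The proof borrows vector-valued encodings from [26], vanishing polynomials from [27], and the near-transitivity idea of Raz and Safra [28]. Step 3 is the argument of Lund and Potukuchi [29]. Step 5 follows the expander argument of [30].

**Proof.** Let $d$ be a large constant, $\ell=4d$ and $D=\ell^{100}$. Let $\mathbb F$ be a prime field with $D^9\le|\mathbb F|\le2D^9$, and fix $H\subset\mathbb F$ with $|H|=d$. A polynomial has *low degree* if its degree in each variable is less than $\ell$.

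**Step 1: encoding the formula.** Assign an independent uniform element of $H$ to each variable and each clause. An occurrence of a variable in a clause then receives a pair $(h_1,h_2)$. By Chebyshev's inequality, with probability at least $1/2$ no pair receives more than $2B\nu/d^2$ occurrences. Distribute these evenly over a third coordinate $h_3\in H$. The occurrences now occupy distinct slots of a table $H^3\to\mathbb F^J$, where $J=\lceil2B\nu/d^3\rceil$.

On each plane with $h_1$ fixed, require that used slots be Boolean, that unused slots vanish, and that occurrences of the same variable agree. On each plane with $h_2$ fixed, require that its clauses hold. Each plane carries at most $2d^2J$ equations of degree at most three, and exactly one table satisfies all of them. For $i=1,2$, arrange the equations of the plane with $h_i$ fixed into $\mathbb F^{2J}$-valued polynomial maps $R^i_h$, one for each point $h$ of that plane.

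Let $(L_h)_{h\in H^3}$ be the Lagrange basis, and let $Z_H(t)=\prod_{h\in H}(t-h)$. For a low-degree map $\Phi=(F,G_1,G_2):\mathbb F^3\to\mathbb F^{5J}$, consider the conditions
$$\begin{aligned}&F\text{ has degree less than }d\text{ in each variable},\\
&\textstyle\sum_hL_h(p)\,R^1_h\big(F(p_1,\cdot,\cdot)|_{H^2}\big)=Z_H(p_1)\,G_1(p),\\
&\textstyle\sum_hL_h(p)\,R^2_h\big(F(\cdot,p_2,\cdot)|_{H^2}\big)=Z_H(p_2)\,G_2(p).\end{aligned} \tag{7}$$
They have exactly one solution $\Phi^*$. Indeed, evaluation on $H^3$ forces $F$ to interpolate the valid table. For this $F$, the two left sides vanish when $p_1\in H$ and when $p_2\in H$, respectively. So the quotients $G_1,G_2$ exist, are unique, and have low degree.

**Step 2: labels.** Let $\Pi_t$ be the union of the three planes $p_i=t$. A *label at $t$* is the restriction to $\Pi_t$ of a low-degree $\Phi$ that passes three tests:

* the first condition of (7), for the restriction of $F$ to each of the three planes;
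* the second condition, on the plane $p_1=t$;
* the third condition, on the plane $p_2=t$.

These tests depend only on the restriction. The set $\Lambda_t$ of labels at $t$ can be enumerated within a linear space of size at most
$$|\mathbb F|^{15\ell^2J}=2^{O(B\nu\log d/d)+O_d(1)}.$$

Call the restrictions of $\Phi^*$ *true* and all other labels *false*. Labels at $t\ne t'$ are *adjacent* if they agree on $\Pi_t\cap\Pi_{t'}$, which is a union of six lines. We need three facts.

**(F1)** *Two distinct labels at $t$ agree on $\Pi_t\cap\Pi_{t'}$ for fewer than $\ell$ values of $t'$.* Their difference is nonzero on some plane, and so it vanishes on fewer than $\ell$ lines in a given axis direction of that plane. In particular, a false label has fewer than $\ell$ true neighbors.

**(F2)** *The common neighbors of two distinct nonadjacent labels lie in fewer than $\ell$ sets $\Lambda_{t''}$.* For two labels at the same $t$, this is (F1). Otherwise they differ on one of the six lines. A common neighbor at $t''$ forces them to agree at the point of that line whose free coordinate is $t''$.

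**(F3)** *Any $13d$ pairwise adjacent labels are true, and they determine $\Phi^*$ by interpolation.* Choose $\ell$ of them, and interpolate their planes $p_1=t$ to a low-degree map $\Phi$. Each of the $13d$ labels agrees with $\Phi$ on $\ell$ parallel lines in each of its planes $p_2=t$ and $p_3=t$, and hence on these planes. It then agrees with $\Phi$ on $\ell$ parallel lines of its plane $p_1=t$, and hence on all of $\Pi_t$. So $\Phi$ passes the tests at $13d$ values of $t$. The identities in (7) have degree less than $d+3\ell=13d$ in $p_1$ and $p_2$, respectively, so they hold identically. The same argument, applied to the coefficients of $F$, gives the degree condition. Thus $\Phi=\Phi^*$.

**Step 3: evaluation points.** Say that a set of polynomials *collides* at $t$ if two of them agree at $t$. There is a set $\Omega\subset\mathbb F$ of size $D$ such that any $j$ distinct univariate low-degree polynomials collide at no more than $2\ell j$ points of $\Omega$.

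To see this, note that only $j\le D$ matters, and that $j$ polynomials collide at no more than $\ell j^2$ points of $\mathbb F$. A random $\Omega$ therefore fails with probability at most
$$\sum_{j\le D}|\mathbb F|^{\ell j}\big(\ell j^2D/|\mathbb F|\big)^{2\ell j}\le\sum_{j\ge1}\big(D^8/|\mathbb F|\big)^{\ell j}<1 .$$
Fix such an $\Omega$. It depends only on $d$.

Let $t\in\Omega$ and $Z\subset\Lambda_t$ with $|Z|\le D^2$. Let $n_{t'}$ be $|Z|$ minus the number of distinct restrictions of $Z$ to $\Pi_t\cap\Pi_{t'}$. Then
$$\sum_{t'\in\Omega\setminus\{t\}}n_{t'}\le8\ell|Z|^{3/2}. \tag{8}$$
Indeed, the values of a label on the six lines form a vector of low-degree polynomials in $t'$, and this vector determines the label. Since $|Z|^2<|\mathbb F|$, some linear functional maps the vectors of the labels in $Z$ to distinct scalar polynomials. So any $j$ labels of $Z$ have a repeated restriction for at most $2\ell j$ values of $t'$.

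At $t'$ there are at least $n_{t'}/2$ disjoint pairs of labels with equal restrictions. Keep each label independently with probability $|Z|^{-1/2}$. One of these pairs survives with probability at least $1-\exp(-n_{t'}/(2|Z|))\ge n_{t'}/(4|Z|)$. Taking expectations gives $\sum_{t'} n_{t'}/(4|Z|)\le2\ell|Z|^{1/2}$, which is (8).

**Step 4: the subspace.** Let $\Lambda$ be the disjoint union of the groups $\Lambda_t$, $t\in\Omega$. Let $W$ consist of the vectors $w$ with *consistent marginals*: for all $t\ne t'$ and each function on $\Pi_t\cap\Pi_{t'}$, the sum of $w$ over the labels restricting to that function is the same in $\Lambda_t$ as in $\Lambda_{t'}$.

Let $S$ be the set of true labels. Property (a) is immediate, and the running time is $O(2^{\zeta\nu})$ if $d$ is large.

To prove (b), normalize $\|w\|_1=D$ and put $m_t=\|w_{\Lambda_t}\|_1$. Call a group *heavy* if $m_t>D^{9/10}$, and *light* otherwise. At most $D^{1/10}$ groups are heavy. For $\lambda\in\Lambda_t$, let $\mathcal N(\lambda)$ be the set of its neighbors in light groups. Let $D_t\ge D/2$ be the number of light groups other than $\Lambda_t$.

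Sum the marginal equations containing $w_\lambda$ over these $D_t$ groups. By (F1),
$$\Big|D_tw_\lambda-\sum_{\lambda'\in\mathcal N(\lambda)}w_{\lambda'}\Big|\le\ell m_t . \tag{9}$$
In particular, $\|w\|_\infty\le4\ell$. The implied constants below are absolute.

**Step 5: heavy groups.** Sort a heavy group $\Lambda_t$ by decreasing $|w_\lambda|$, and cut it into blocks $Z_0,Z_1,\dots$ of size $M=D^{6/5}$. Put $E=8\ell(2M)^{3/2}$.

By (8), there are at most $2E$ pairs $(\lambda,t')$ such that $\lambda\in Z_0$ shares its restriction at $t'$ with another label of $Z_0$. For $j\ge1$, applying (8) to $Z_0\cup Z_j$ gives at most $E$ pairs such that $\lambda\in Z_j$ shares its restriction with a label of $Z_0$.

By consistency, the marginal of $w_{\Lambda_t}$ at $t'$ has ℓ₁ norm at most $m_{t'}$. Summing over $t'$ yields
$$D\ge(D-1)\|w_{Z_0}\|_1-8\ell E-E\sum_{j\ge1}\|w_{Z_j}\|_\infty .$$
The last sum is at most $m_t/M\le1$. Hence $\|w_{Z_0}\|_1=O(\ell^2D^{4/5})$, and
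$$\|w_{\Lambda_t}\|_2^2\le4\ell\|w_{Z_0}\|_1+m_t^2/M=O(\ell^3D^{4/5}).$$
Together, the heavy groups contribute $O(\ell^3D^{9/10})$ to $\|w\|_2^2$.

**Step 6: false labels in light groups.** Let $V$ be the set of these labels. Put
$$\mu_\lambda=|w_\lambda|/D,\qquad q_\lambda=\mu(\mathcal N(\lambda)\cap V),\qquad \Sigma=\sum_{\lambda\in V}\mu_\lambda q_\lambda^2 .$$
If $\Sigma>0$, draw $\lambda\in V$ with probability $\mu_\lambda q_\lambda^2/\Sigma$. Then draw $13d$ labels $\lambda_i$ independently from $\mu$ conditioned on $\mathcal N(\lambda)\cap V$.

Each possible triple $(\lambda,\lambda_i,\lambda_j)$ has probability $\mu_\lambda\mu_{\lambda_i}\mu_{\lambda_j}/\Sigma$, and each light group has $\mu$-mass at most $D^{-1/10}$. By (F2), $\lambda_i$ and $\lambda_j$ are equal or nonadjacent with probability at most $\ell D^{-1/10}/\Sigma$. By (F3), this must happen for some pair. Therefore $\Sigma=O(\ell^3D^{-1/10})$.

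A false label has fewer than $\ell$ true neighbors, so (9) gives $|w_\lambda|\le2q_\lambda+O(\ell^2D^{-1/10})$ on $V$. By Cauchy–Schwarz,
$$\sum_{\lambda\in V}w_\lambda^2=D\sum_{\lambda\in V}\mu_\lambda|w_\lambda|\le2D\sqrt\Sigma+O(\ell^2D^{9/10})=O(\ell^2D^{19/20}).$$

**Step 7: true labels.** Let $\lambda_t$ be the true label at $t$. Let $c$ be the mean of $w_{\lambda_t}$ over the light groups, so that $|c|\le4\ell$. For a light group, (9) gives
$$\tfrac D2|w_{\lambda_t}-c|\le\ell m_t+\sum_{\lambda\in V\cap\mathcal N(\lambda_t)}|w_\lambda| .$$
When we sum over the light groups, each false label appears fewer than $\ell$ times. So the numbers $|w_{\lambda_t}-c|$ sum to at most $4\ell$. With Steps 5 and 6, this gives
$$\|w-c\mathbf 1_S\|_2^2=O(\ell^3D^{19/20})=O(D/\ell^2),$$
which proves (b) for large $d$.

For (c), list the labels with $|u_\lambda|\ge\eta\|u\|_2/(2\sqrt D)$. There are at most $4D/\eta^2$ of them. The true labels outside the list account for at most half of the assumed correlation. By Cauchy–Schwarz, the list contains at least $\eta^2D/4\ge13d$ true labels. Search this list of constant size for $13d$ pairwise adjacent labels, and apply (F3). ∎

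## APPENDIX D. PROOF OF THEOREM 3.3(ii)

We now use the hidden vector to hide a prescribed distribution of values. A *cell* is a pair $(r_i,\xi_i)$, where $r_i>0$ is rational and $\xi_i$ is a random variable with finitely many rational values and rational probabilities. The *profile* of a finite family of cells is a step function $g$ that has the distribution of $\xi_i-\mathbb E\xi_i$ on an interval of length $r_i$ for each $i$, these intervals being disjoint.

**Lemma D.1.** *Suppose that the profile satisfies $\|g\|_X<\theta\|g\|_Y$. Fix $B$, a rational $\gamma\in(0,1]$, and $\eta,\zeta>0$. From a $B$-formula one can compute, in time $O(2^{\zeta\nu})$ and with probability at least $1/2$:*

* *an integer $k$;*
* *a partition of $\{1,\dots,N\}$ into sets $I_i$ of size $r_ik$ and a further set $I_*$;*
* *a rational affine subspace $z+\mathcal K\subset\mathbb R^N$.*

*Some $x\in z+\mathcal K$ has the following properties.*

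*(a) On $I_i$, the entries of $x$ have exactly the distribution of $\xi_i$. On $I_*$, it has exactly $\gamma k$ nonzero entries.*

*(b) $\|h\|_X\le\theta\|h\|_Y$ for all $h\in\mathcal K$.*

*(c) Let $\chi=\mathbf 1_{\operatorname{supp}x}-\sum_i\Pr(\xi_i\ne0)\mathbf 1_{I_i}$. From any $v\ne0$ with $|\langle v,\chi\rangle|\ge\eta\sqrt k\|v\|_2$, the formula can be solved in polynomial time.*

**Proof.** Apply Lemma C.1 with a tolerance $\eta_0$ to be chosen below. Let $q$ be a common denominator of $\gamma$, the $r_i$ and all the probabilities. Write $\xi_i=F_i(U)$ with $U$ uniform on $\mathbb Z_q$.

Give the labels distinct binary strings $\mathrm{bin}(\lambda)$ of length $\lceil\log_2|\Lambda|\rceil$. A *seed* $a=(a_0,a')$ over $\mathbb Z_q$ defines
$$U_a(\lambda)=a_0+\langle a',\mathrm{bin}(\lambda)\rangle .$$
For a uniform seed, these values are uniform and pairwise independent. The number of seeds is $R=|\Lambda|^{O(1)}$, where the exponent depends only on $q$.

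Set $k=qDR$, and fix a small rational $\kappa>0$. Define a linear map $\mathcal E:\mathbb R^\Lambda\to\mathbb R^N$ as follows.

* For each group $\Lambda_t$ and seed $a$, the set $I_i$ has $r_iq$ coordinates equal to $\sum_{\lambda\in\Lambda_t}w_\lambda F_i(U_a(\lambda))$.
* For each label $\lambda$, the set $I_*$ has $\gamma qR$ coordinates equal to $\kappa w_\lambda$.

Let $W_0=\{w\in W:\sum_\lambda w_\lambda=0\}$. Put $\mathcal K=\mathcal EW_0$ and $x=\mathcal E\mathbf 1_S$. Let $z=\mathcal Ew^0$, where $w^0\in W$ is any vector with sum $D$, found by linear algebra. Then $x\in z+\mathcal K$, and (a) holds. The running time is as stated if Lemma C.1 is used with a small enough time exponent.

For (b), let $\mathcal E^\circ$ be the same map with $F_i$ replaced by $F_i-\mathbb E\xi_i$. All group sums vanish on $W_0$, so $\mathcal E=\mathcal E^\circ$ there. Pairwise independence gives
$$\|\mathcal E^\circ w\|_{L^2}=\frac{C_1\|w\|_2}{\sqrt D},\qquad C_1^2=\sum_ir_i\operatorname{Var}\xi_i+\gamma\kappa^2 .$$
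The coordinates in $I_*$ alone give $\|\mathcal Ew\|_{L^1}\ge\kappa\gamma\|w\|_1/D$.

The vector $\mathcal E^\circ\mathbf 1_S$ is a rearrangement $\tilde g$ of $g$ plus a vector of $L^2$ norm at most $\kappa$. By Lemma C.1(b), each $h\in\mathcal K$ therefore has a scalar $c$ with
$$\Delta:=\|h-c\tilde g\|_{L^2}\le\kappa|c|+\frac{C_1L\eta_0}{\kappa\gamma}\|h\|_Y .$$
Moreover,
$$\|h\|_X\le|c|\,\|g\|_X+L\Delta,\qquad\|h\|_Y\ge|c|\,\|g\|_Y-C_2\Delta .$$
For the second inequality, average $h$ over each nonzero level set of $\tilde g$, and discard the other coordinates. This increases neither the $Y$ norm nor the $L^2$ distance to $c\tilde g$. The result lies in a fixed finite-dimensional space, on which $\|\cdot\|_Y\le C_2\|\cdot\|_{L^2}$ with $C_2$ depending only on $g$ and $Y$.

Choose first $\kappa$ and then $\eta_0$ small. Then $\Delta/\|h\|_Y$ is as small as we wish, uniformly over nonzero $h\in\mathcal K$. Since $\|g\|_X<\theta\|g\|_Y$, this proves (b).

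For (c), define $\mathcal E'$ by replacing $F_i$ with $\mathbf 1_{\{F_i\ne0\}}-\Pr(\xi_i\ne0)$ and $\kappa$ with $1$. Then $\chi=\mathcal E'\mathbf 1_S$, and $\mathcal E'$ has operator norm at most $C_3\sqrt{k/D}$, where $C_3^2=1+\sum_ir_i$. The vector $u=(\mathcal E')^{\mathsf T}v$ is nonzero and satisfies
$$|\langle u,\mathbf 1_S\rangle|\ge(\eta/C_3)\sqrt D\|u\|_2 .$$
So Lemma C.1(c) applies once $\eta_0\le\eta/C_3$. ∎

**Proof of Theorem 3.3(ii).** Take an ambiguous vector $h$ at some sparsity $k_1$, with conforming set $T_0$, such that $\|h\|_X<\theta\|h\|_Y$. After taking moduli and perturbing, we may assume that its entries are positive rationals and that all inequalities in Definition 3 are strict.

Fix $j$. Let $c_l$ be the entries of $h$ on $\widetilde T_j\cap T_0$, with sum $C_j$. Let $B_j<C_j$ be the sum of its entries on $\widetilde T_j\setminus T_0$. We specify cells by giving the length on which each value is taken.

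* For each entry $b$ on $\widetilde T_j\setminus T_0$, one cell takes the value $0$ on length $1/k_1$, and each value $c_l+b$ on length $b/(C_jk_1)$. Its mean is $b$, so its centered values are $-b$ and the $c_l$.
* One further cell takes each of the values $\pm c_l$ on length $(1-B_j/C_j)/(2k_1)$. Its mean is zero.

These cells have total length $|\widetilde T_j|/k_1$, and their values are nonzero on length $|\widetilde T_j\cap T_0|/k_1$. The modulus of the profile of all the cells has the same distribution as $h$.

Shorten the further cell for $j=0$ by a small rational $\gamma$. This does not increase the $X$ norm of the profile. If a fraction $t$ of that cell is removed, averaging over the original level sets shows that at least a fraction $1-t$ of the $Y$ norm remains. So the hypothesis of Lemma D.1 holds for small $\gamma$.

Apply the lemma with $\eta=\sqrt\gamma$. Let the new $\widetilde T_j$ be the union of the sets $I_i$ coming from $j$, and add $I_*$ to $\widetilde T_0$. Choose a rational matrix $A$ with kernel $\mathcal K$, and put $y=Az=Ax$. By (a) and (b), the support of $x$ conforms and $A$ satisfies NSP$(X,Y,\theta)$.

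A decoder that returns $x$ also yields $\chi$, and $\|\chi\|_2\ge\sqrt{\gamma k}$. By (c) with $v=\chi$, this solves the formula. A polynomial-time decoder does so in time $2^{O(\zeta\nu)}$. Since $\zeta$ is arbitrary, this contradicts rETH. ∎

## APPENDIX E. PROOF OF THEOREM 3.4

**Part (i).** Lemma 3.1, applied at order $\lfloor sk\rfloor$, gives the hypothesis of Theorem 3.2 with order $(s-o(1))k$ and constant $\delta+o(1)$. The functions $P$ and $Q$ are continuous in $\delta$, and $Q(1)=0$. Hence $\Gamma=(\Psi+o(1))k$, and Theorem 3.2 gives the bound.

For part (ii) we need a converse to Lemma 3.1.

**Lemma E.1.** *Let $0<\delta'<\delta<1$ and $K\ge1$. Let $\mathcal K\subset\mathbb R^N$ be a rational subspace on which $\|h\|_2^2\le\delta'\|h\|_{(K)}^2$. In polynomial time, one can find $R=O(N)$ and a rational matrix $A$ on $\mathbb R^{N\times R}$ that has kernel $\mathcal K\otimes\mathbf 1_R$ and the lower RIP$(KR,\delta)$.*

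**Proof.** Let $J$ be a large integer constant, $M=J(J+2)N$ and $R=JM$. For $u\in\mathbb R^{N\times R}$, let $\bar u$ be its vector of row means. Write $\bar u=h+h^\perp$ with $h\in\mathcal K$ and $h^\perp\perp\mathcal K$. Define
$$A_0u=(u-\bar u\otimes\mathbf 1_R,\ Mh^\perp).$$
This map has the required kernel, its columns have squared norm at most $1+J^{-2}$, and
$$\|A_0u\|_2^2=\|u\|_2^2-R\|\bar u\|_2^2+R(J+2)N\|h^\perp\|_2^2 .$$
Since $\|h^\perp\|_{(K)}^2\le N\|h^\perp\|_2^2$, the hypothesis gives
$$\|\bar u\|_2^2\le\delta'\big(\|\bar u\|_{(K)}+\|h^\perp\|_{(K)}\big)^2+\|h^\perp\|_2^2\le\delta'(1+\tfrac1J)\|\bar u\|_{(K)}^2+(J+2)N\|h^\perp\|_2^2 .$$

Suppose that $u$ has at most $KR$ nonzero entries, and let $\pi_i$ be the fraction of nonzero entries in row $i$. By Cauchy–Schwarz,
$$\|u\|_2^2\ge R\sum_i\bar u_i^2/\pi_i\ge R\|\bar u\|_{(K)}^2 .$$
Hence $\|A_0u\|_2^2\ge(1-\delta'(1+1/J))\|u\|_2^2$. Take $A=\frac J{J+1}A_0$ with $J$ large. ∎

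**Part (ii).** By continuity, we may decrease $\delta$ slightly and assume that it is rational. Take $X=L^2$ and $\|h\|_Y=k^{-1/2}\|h\|_{(sk)}$. Averaging $\pi$ over repeated entries shows that $Y$ is a well-defined symmetric norm on step functions. Cauchy–Schwarz gives $\|\cdot\|_{L^1}\le\sqrt s\,\|\cdot\|_Y$. By the definition of $\varphi$ in Appendix A, $\|g\|_Y^2\ge\int\varphi(|g|)-s$. Therefore
$$\delta\|g\|_Y^2-\|g\|_X^2\ge\int\psi(|g|)-\delta s . \tag{10}$$

We use one cell for each set. For $j\ge1$, it has length $\rho_j$ and accuracy $\alpha_j$. For $j=0$, it has length $(\beta-\gamma)/\alpha_0$ and accuracy $\alpha_0$, where $\gamma$ and $\alpha_0\le\eta^2/2$ are small positive rationals. The cell with accuracy $\alpha$ is defined as follows.

* If $\alpha<1/2$, put $b=b(\omega(\alpha))$ and $c=c(\omega(\alpha))$. Let $\xi=b+c$ with probability $\alpha$, and $\xi=0$ otherwise. By (5), $\mathbb E\xi=b$. The equality cases of (4) then give $\mathbb E\psi(|\xi-\mathbb E\xi|)=\delta f(\alpha)$.
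* If $\alpha\ge1/2$, let $\xi$ take the values $2\delta$, $t$ and $0$ with probabilities $\frac12$, $\alpha-\frac12$ and $1-\alpha$, where $t>0$ is a small rational. As $t\to0$, $\mathbb E\psi(|\xi-\mathbb E\xi|)\to\psi(\delta)=\delta f(\alpha)$.

We have $f(\alpha_0)/\alpha_0\ge P(\omega(\alpha_0))$, which tends to $P(1)$ as $\alpha_0\to0$. Since $\Psi>s$, the right side of (10) is positive for small $\gamma$, $\alpha_0$ and $t$. Thus $\|g\|_X^2<\delta'\|g\|_Y^2$ for some $\delta'<\delta$.

Apply Lemma D.1 with $\theta=\sqrt{\delta'}$ and tolerance $\eta^{3/2}/2$. Set $\widetilde T_j=I_j$ for $j\ge1$, and $\widetilde T_0=I_0\cup I_*$. Then apply Lemma E.1 with $K=sk$, replacing each coordinate by $R$ copies. The signal $x\otimes\mathbf 1_R$ has a conforming support of size $kR$. Its measurements $y=A(z\otimes\mathbf 1_R)$ can be computed, and $A$ has the lower RIP$(skR,\delta)$.

Suppose that an algorithm returns a set $T$ with $|T|\le kR/\eta$ that satisfies (3) at sparsity $kR$. Let $v_i$ be the fraction of the copies of coordinate $i$ that lie in $T$. Then $\|v\|_2^2\le\|v\|_1\le k/\eta$, and
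$$\langle v,\chi\rangle\ge\eta k-\alpha_0\|v\|_1\ge\tfrac12\eta k\ge\tfrac12\eta^{3/2}\sqrt k\,\|v\|_2 .$$
Lemma D.1(c) now solves the formula, which contradicts rETH as before.

Finally, $T=T_0$ satisfies (3) whenever $\eta\le\beta$. So recovery of $x$ is also excluded. ∎
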